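# Information Preservation without Branching: Bayesian Measures for Record-by-Record Sanitizers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lin and Kifer showed that three axioms (sufficiency, continuity and branching) force a measure of information loss to be the expected error of a Bayesian decision maker. Branching excludes reasonable measures, such as worst-case error after optimal post-processing. We ask what it still excludes when the sanitizer is run separately on each of $k$ survey responses and the decision maker sees all $k$ outputs.

For responses with finitely many possible values, we show that in the limit it excludes nothing. A measure of the per-response sanitizer satisfies sufficiency and continuity if and only if it is a limit, uniformly on compact sets, of Bayesian errors on such surveys. We also determine the speed of convergence. For Lipschitz measures and a fixed number $n$ of response values, the best worst-case approximation error has order $k^{-\min\{1/2,\,2/n\}}$, exactly for $n\le3$ and up to logarithmic factors for $n\ge4$. Our decision makers have error functions that depend on individual responses. This is necessary: the characterization fails if the prior and the error may depend only on the histogram of responses.

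**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical databases

**Keywords:** privacy; utility axioms; randomized response; comparison of experiments

## 1. INTRODUCTION

A data owner who chooses among sanitizing algorithms needs to measure how much information each one destroys. Lin and Kifer [12] analyzed three axioms for such measures [8]. *Sufficiency* says that post-processing cannot reduce the loss. *Continuity* says that similar algorithms have similar losses. *Branching* says that the cost of merging two outputs depends only on those two outputs. On a finite domain, the measures satisfying all three are exactly the expected errors of Bayesian decision makers.

Their motivating example is a sanitizer for a true/false survey question. Like randomized response [16], such a sanitizer is naturally run once per respondent. There are then two objects to measure: the algorithm $M$ applied to one response, and the algorithm $M^k$ that it induces on $k$ responses. The owner chooses $M$, but the analyst receives the output of $M^k$. If we impose the three axioms on the whole survey, which measures of $M$ do we get?

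### 1.1 A Measure That Does Not Branch

Lin and Kifer show that worst-case error violates sufficiency. The obvious repair is to allow post-processing first:

$$\mathcal L^{\rm wc}(M)=\inf_{\mathcal A}\max_x P[\mathcal A(M(x))\ne x].$$

This measure satisfies sufficiency and continuity, but it runs into the third axiom.

**EXAMPLE 1.1.** *Let $M_1$ be the first algorithm in Example 1.1 of [12], which errs with probability $0.25$ on "true" and $0.5$ on "false". Let $M_2$ be its mirror image. Both have $\mathcal L^{\rm wc}=0.4$. Let $M_3$ choose between them by a fair coin and publish the coin along with the answer. Its answer is wrong with probability $0.375$ on either input, so $\mathcal L^{\rm wc}(M_3)\le0.375$.*

*For a Bayesian who sees one response, the error under $M_3$ is the average of the errors under $M_1$ and $M_2$. Hence $\mathcal L^{\rm wc}$ is not Bayesian, and it violates branching.*

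### 1.2 Bayesian Measures on Surveys

The averaging argument breaks down in a survey, because each respondent tosses a separate coin. We show that nothing takes its place. Every measure satisfying sufficiency and continuity is a limit of Bayesian errors on larger and larger surveys.

The harder question is how many respondents are needed. A sanitizer can have arbitrarily many outputs, and a Bayesian can process all $k$ outputs jointly. For Lipschitz measures and $n$ response values, accuracy $\epsilon$ requires $\epsilon^{-\max\{2,\,n/2\}}$ respondents in the worst case, up to logarithmic factors and constants depending on $n$.

### 1.3 Summary of Contributions

Throughout, a response has finitely many possible values.

- We show that sufficiency and continuity characterize the limits of Bayesian errors on surveys (Theorem 5.2). On a finite list of sanitizers with finite ranges, any scores that strictly respect post-processing are *exactly* Bayesian (Corollary 5.3).
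- For Lipschitz measures we find the optimal exponent of approximation for every $n$ (Theorems 6.1 and 6.2).
- We show that decision makers who care only about the histogram cannot approximate all such measures, however large the survey (Theorem 7.1).

**Open problems.** For $n\ge4$ our bounds differ by a power of $\log k$. Our decision makers are not designed to be computationally efficient. We also do not characterize the measures that histogram-only decision makers can reach.

### 1.4 Outline

Section 2 covers earlier work, Section 3 fixes notation, and Section 4 recalls the axioms. The characterization is in Section 5, the rates are in Section 6, and histogram-only decision makers are in Section 7. Proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Axioms for the value of information

The axioms are due to Kifer and Lin [8], and the Bayesian representation is from [12]. Ordering experiments by post-processing goes back to Blackwell [2], and its approximate form to Le Cam [10]. Azrieli and Lehrer [1] axiomatize the preferences over experiments that arise from one decision problem. De Meyer, Lehrer and Rosenberg [6] represent monotone measures that also satisfy a concavity condition as values of zero-sum games. Cheng and Kim [4] characterize differentiable monotone measures by first-order conditions. Our representation assumes neither concavity nor differentiability.

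### 2.2 Repeated tasks

The closest work we know is by Kong [9], on peer prediction. Kong constructs monotone measures that are polynomials in a square joint distribution, and so can be estimated without bias from finitely many tasks. These are then used to approximate monotone threshold payments. In that model a participant applies the same post-processing independently to every task. A Bayesian optimizes over all joint uses of the outputs, and our lower bound relies on this freedom.

The idea of disciplining an agent by checking frequencies across independent copies of a problem is used by Jackson and Sonnenschein [7].

### 2.3 Techniques

The upper bound combines chaining [15], the entropy of convex sets [3], and products of fair bets [14]. Absorbing a variance term into the quantity being bounded follows the spirit of offset complexities [11]. The lower bound starts from paired random perturbations, as in uniformity testing [13].

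## 3. NOTATION AND TERMINOLOGY

A response $x$ lies in $[n]=\{1,\dots,n\}$, where $n\ge2$. A *sanitizer* $M$ outputs $\omega$ with probability $M(\omega|x)$, and outputs come from a fixed countably infinite set. We write $M(\omega|\cdot)\in\mathbb R^n$ for the likelihood vector. The sanitizer $\mathrm{id}$ outputs $x$, and $\mathrm{null}$ outputs a constant. The sanitizer $\mathrm{Er}_t$ outputs $x$ with probability $t$ and a blank otherwise. Given a dataset $D=(x_1,\dots,x_k)$, the algorithm $M^k$ runs $M$ independently on each entry.

The metric of [12] and the *deficiency* [10] are

$$d^*(M,N)=\max_x\sum_\omega|M(\omega|x)-N(\omega|x)|,\qquad \delta(M,N)=\inf_{\mathcal A}d^*(\mathcal A\circ M,N),$$

where $\mathcal A$ ranges over randomized post-processings. The deficiency satisfies the triangle inequality.

A *loss measure* $\mathcal L$ assigns a real number to each sanitizer. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

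## 4. A REVIEW OF UTILITY AXIOMS

**AXIOM 4.1.** (Sufficiency [8]). *$\mathcal L(M)\le\mathcal L(\mathcal A\circ M)$ for all $M$ and $\mathcal A$.*

**AXIOM 4.2.** (Continuity [8]). *$\mathcal L$ is continuous in $d^*$.*

**AXIOM 4.3.** (Branching [8]). *The change in $\mathcal L(M)$ caused by merging two outputs is a function of their two likelihood vectors.*

**THEOREM 4.4.** ([12, Theorem 6.2]). *On a finite domain of datasets, a loss measure satisfies these three axioms if and only if it has the form*

$$Q\mapsto\sum_\omega\inf_{a\in\mathbb A}\sum_D P(D)\,Q(\omega|D)\,\mathcal E(D,a)$$

*for a prior $P$, an action set $\mathbb A$, and a real error function $\mathcal E$ that is bounded below.*

To discuss rates we need a quantitative form of continuity.

**DEFINITION 4.5.** (Regular measure). *$\mathcal L$ is regular if it satisfies Axiom 4.1 and $|\mathcal L(M)-\mathcal L(N)|\le d^*(M,N)$. Equivalently, for all $M$ and $N$,*

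$$\mathcal L(M)\le\mathcal L(N)+\delta(M,N).\tag{1}$$

Both $\mathcal L^{\rm wc}$ and $\delta(\cdot,N)$, for any fixed $N$, are regular.

## 5. MEASURES DERIVED FROM SURVEYS

**DEFINITION 5.1.** (Survey measure). *Given a prior $P$ on $[n]^k$, an action set $\mathbb A$, and a real error function $\mathcal E$ that is bounded below, the corresponding survey measure of size $k$ is*

$$\mathcal B(M)=\sum_{\omega_1,\dots,\omega_k}\ \inf_{a\in\mathbb A}\ \sum_{D\in[n]^k}P(D)\,\mathcal E(D,a)\prod_{i=1}^kM(\omega_i|x_i).$$

*The set of these measures is denoted $\mathbb B_k$.*

By Theorem 4.4, $\mathbb B_k$ is what we obtain by imposing all three axioms on datasets and evaluating at $M^k$. In particular it is a convex cone. Adding an independent, irrelevant respondent shows that $\mathbb B_k\subseteq\mathbb B_{k+1}$.

**THEOREM 5.2.** *A loss measure $\mathcal L$ for sanitizers on $[n]$ satisfies Axioms 4.1 and 4.2 if and only if there are $\mathcal B_k\in\mathbb B_k$ converging to $\mathcal L$ uniformly on every $d^*$-compact set of sanitizers.*

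**COROLLARY 5.3.** *Let $M_1,\dots,M_m$ have finite ranges. Let $\ell_1,\dots,\ell_m$ be numbers such that $\ell_i<\ell_j$ whenever $i\ne j$ and $M_j$ is a post-processing of $M_i$. Then some survey measure of finite size has $\mathcal B(M_i)=\ell_i$ for every $i$.*

Appendix A proves both statements.

Thus an owner who scores finitely many such candidates, strictly respecting post-processing, can never be shown to violate the survey-level axioms unless the survey size is bounded.

## 6. THE NUMBER OF RESPONDENTS

### 6.1 The optimal rate

The worst-case error of approximation by surveys of size $k$ is

$$\Delta_n(k)=\sup_{\mathcal L\text{ regular}}\ \inf_{\mathcal B\in\mathbb B_k}\ \sup_M|\mathcal L(M)-\mathcal B(M)|.$$

For $k\ge2$ put

$$\rho_n(k)=\begin{cases}k^{-1/2}&n\le3,\\ k^{-1/2}(\log k)^{3/2}&n=4,\\ (\log k/k)^{2/n}&n\ge5.\end{cases}$$

**THEOREM 6.1.** *For all $n,k\ge2$ we have $\Delta_n(k)\le C\rho_n(k)$. The approximating decision maker can be given the uniform prior on $[n]^k$.*

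The proof is in Appendix B.

**THEOREM 6.2.** *For all $n,k\ge2$ we have $\Delta_n(k)\ge c\,k^{-\min\{1/2,\,2/n\}}$.*

The proof is in Appendix C. It allows every prior and every error function in Definition 5.1, including correlated priors and errors that are unbounded above.

### 6.2 Discussion

The decision maker in Theorem 6.1 names a sanitizer $N$, pays $\mathcal L(N)$, and supports this claim with a forecast for each respondent. An audit then compares the forecasts with $N$ and with the true responses. An honest claim passes cheaply, while in expectation any claim costs at least about $\delta(M,N)$. By (1), overstating one's information gains almost nothing. The audit does not depend on $\mathcal L$.

The exponent $2/n$ is not a sampling rate. For $n\ge6$, the entropy bound in Appendix B shows that the $k$ observed posteriors determine all bounded one-respondent Bayes errors to within $O(k^{-2/(n-1)})$, which is smaller. The bottleneck is the audit. By processing respondents jointly, a decision maker can imitate a sanitizer that is better than the real one by an amount of order $k^{-2/n}$.

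## 7. DECISION MAKERS WHO USE ONLY THE HISTOGRAM

Call a survey measure *anonymous* if $P(D)$ and $\mathcal E(D,a)$ depend on $D$ only through the number of responses of each value. Such decision makers cannot replace those of Section 6.

**THEOREM 7.1.** *For every $n\ge2$ there are a regular measure $\mathcal L$, three sanitizers, and a constant $c>0$ such that every anonymous survey measure, of any size, differs from $\mathcal L$ by at least $c$ at one of the three sanitizers.*

The proof is in Appendix D.

## 8. CONCLUSIONS

For a sanitizer applied record by record on a finite domain, Bayesian errors on the whole survey come arbitrarily close, on compact sets, to every measure allowed by sufficiency and continuity. Requiring the per-record measure itself to branch is therefore a substantive extra assumption: it amounts to modeling the analyst as facing a single respondent. Restrictions beyond the first two axioms do return if the survey size is bounded, or if the analyst cares only about the histogram.

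## APPENDIX

## A. PROOFS OF THEOREM 5.2 AND COROLLARY 5.3

We use Theorem 6.1, which is proved independently in Appendix B. Axiom 4.2 concerns $d^*$, so we first relate $d^*$ to $\delta$.

**LEMMA A.1.** *For every $M$ and $\beta\in(0,1)$ there are a sanitizer $M'$ with $d^*(M,M')\le6\beta$ and a number $\eta>0$ such that every $N$ with $\delta(M,N)<\eta$ is a post-processing of $M'$.*

PROOF. Choose a finite set $\Omega$ with $M(\Omega|x)\ge1-\beta$ for all $x$. Let $M'(\omega|x)=(1-\beta)^2M(\omega|x)$ on $\Omega$. With the remaining probability, $M'$ outputs a symbol outside $\Omega$ that identifies $x$. Then $d^*(M,M')\le2(1-(1-\beta)^3)\le6\beta$.

Let $\mu$ be the least positive value of $M(\omega|x)$ with $\omega\in\Omega$, and let $\eta=\beta^2\mu/n$. Suppose that $Q=\mathcal A\circ M$ has $d^*(Q,N)<\eta$. Call an output $y$ *short for $x$* if $N(y|x)<(1-\beta)Q(y|x)$. These outputs have total $Q(\cdot|x)$-probability at most $\eta/\beta$. So if $\omega\in\Omega$ and $M(\omega|x)>0$, they have $\mathcal A(\cdot|\omega)$-probability at most $\beta/n$.

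For $\omega\in\Omega$, let $\mathcal A'(\cdot|\omega)$ be $\mathcal A(\cdot|\omega)$ conditioned on avoiding every output that is short for some $x$ with $M(\omega|x)>0$. Then $\mathcal A'\le\mathcal A/(1-\beta)$. The sum $\sum_{\omega\in\Omega}M'(\omega|x)\mathcal A'(y|\omega)$ vanishes if $y$ is short for $x$. Otherwise it is at most $(1-\beta)Q(y|x)\le N(y|x)$. On the symbol identifying $x$, let $\mathcal A'$ supply the missing part of $N(\cdot|x)$. Then $N=\mathcal A'\circ M'$. ∎

**Proof of Theorem 5.2.**

**Part 1: Limits satisfy the axioms.** A post-processing of $M$ induces one of $M^k$, and $d^*(M^k,N^k)\le k\,d^*(M,N)$. By Theorem 4.4, survey measures therefore satisfy Axioms 4.1 and 4.2. Sufficiency passes to pointwise limits. Continuity passes to limits that are uniform on compact sets, because a convergent sequence together with its limit is compact.

**Part 2: The axioms give a limit.** By sufficiency, $\mathcal L\ge\mathcal L(\mathrm{id})$. For $\Lambda>0$ define

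$$\mathcal L_\Lambda(M)=\inf_N\,[\mathcal L(N)+\Lambda\,\delta(M,N)].$$

Then $\mathcal L_\Lambda/\Lambda$ is regular, $\mathcal L_\Lambda\le\mathcal L$, and $\mathcal L_\Lambda$ is nondecreasing in $\Lambda$. Lemma A.1 gives

$$\mathcal L_\Lambda(M)\ge\min\{\mathcal L(M'),\ \mathcal L(\mathrm{id})+\Lambda\eta\}.$$

Let $\Lambda\to\infty$ and then $\beta\to0$. Continuity shows that $\mathcal L_\Lambda\to\mathcal L$ pointwise, and by Dini's theorem the convergence is uniform on compact sets. Finally take $\Lambda=\rho_n(k)^{-1/2}$. Theorem 6.1 supplies $\mathcal B_k\in\mathbb B_k$ within $C\rho_n(k)^{1/2}$ of $\mathcal L_\Lambda$ everywhere. ∎

**Proof of Corollary 5.3.** The ranges are finite, so by compactness $\delta(M_i,M_j)=0$ only if $M_j$ is a post-processing of $M_i$. For large $\Lambda$, the measure $\min_j[\ell_j+\Lambda\delta(\cdot,M_j)]$ therefore equals $\ell_i$ at each $M_i$. It satisfies Axioms 4.1 and 4.2.

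By Theorem 5.2, every admissible vector $(\ell_i)$ lies in the closure of the convex set $\{(\mathcal B(M_i))_i:\mathcal B\in\bigcup_k\mathbb B_k\}$. The admissible vectors form an open set. A convex subset of $\mathbb R^m$ contains the interior of its closure, which finishes the proof. ∎

## B. PROOF OF THEOREM 6.1

Let $\mathbb S$ be the probability simplex in $\mathbb R^n$, with vertices $e_x$. Let $\mathcal V$ be the family of nonempty compact convex subsets of $[-1,1]^n$, and put $f_V(p)=\max_{v\in V}\langle v,p\rangle$. Distances in the cube are taken in $\ell_\infty$. We use two standard results.

- **Bronshtein's bound [3].** For $d\ge2$ and $0<\alpha\le1$, the nonempty compact convex subsets of $[-1,1]^d$ have a Hausdorff $\alpha$-net of size at most $\exp(C_d\,\alpha^{-(d-1)/2})$.
- **Dudley's bound [15].** Suppose a class of functions bounded by 1 has uniform $\alpha$-nets of size at most $e^{H(\alpha)}$, where $H\ge1$. For $k$ i.i.d. samples, the expected largest deviation of a sample mean from its expectation is at most $C\inf_{0<\gamma\le1}\big(\gamma+k^{-1/2}\int_\gamma^1\sqrt{H(\alpha)}\,d\alpha\big)$.

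Call a function on $\mathbb S^k$ *multi-affine* if it is affine in each argument separately. The main step is the following lemma, which provides the audit.

**LEMMA B.1.** *For each $z\in\mathbb S^k$ there is a multi-affine $T_z:\mathbb S^k\to[0,\infty)$ with $T_z(z)\le C\rho_n(k)$ and*

$$\frac1k\sum_{i=1}^k\big(f_V(z_i)-f_V(p_i)\big)\le T_z(p)\qquad\text{for all }V\in\mathcal V,\ p\in\mathbb S^k.$$

PROOF. The case $n=2$ follows from $n=3$ by restriction to a face, so assume $n\ge3$. Fix $z$. Given $V$, write $f=f_V$ and define the caps

$$K_i(\alpha)=\{v\in V:\langle v,z_i\rangle\ge f(z_i)-\alpha\}.$$

**Part 1: Large caps have approximate maximizers with short descriptions.** Fix a level $j\ge0$ and let $\alpha=\alpha_j=4^{-j}$. We assign to each $V$ vectors $v_i$ and ranks $r_i\in\{0,\dots,j\}$ such that:

- (a) $v_i$ is within $\alpha$ of $V$, and $\langle v_i,z_i\rangle\ge f(z_i)-6\alpha$.
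- (b) $\operatorname{diam}K_i(\alpha)\le6\cdot2^{-r_i}$.
- (c) For each $r$, the list $\{(i,r_i,v_i):r_i\le r\}$ takes at most $\exp(C2^r\alpha^{-(n-2)/2})$ values as $V$ varies.

For $j=0$ take $v_i=0$ and $r_i=0$. Now let $j\ge1$.

For each coordinate $x$ and dyadic $s\in[-1,1]$, approximate the slice $V\cap\{v_x=s\}$ by a member $W_{x,s}$ of a fixed $\alpha$-net for that slice of the cube. Empty slices stay empty. For a given $i$, let $\varphi_x(s)$ and $\psi_x(s)$ be the maxima of $\langle\cdot,z_i\rangle$ over the true and approximate slices, with value $-\infty$ on empty slices. The function $\varphi_x$ is defined for all real $s$, is concave, and has maximum $f(z_i)$. Where finite, $\psi_x$ is within $\alpha$ of $\varphi_x$.

Say that $i$ *settles at* $r<j$ if, for some $x$, three points of the grid $2^{-r}\mathbb Z\cap[-1,1]$ have finite $\psi_x$-values within $3\alpha$ of the maximum of $\psi_x$ on that grid. Let $r_i$ be the least such $r$, and let $v_i$ be a point of an approximate slice attaining that maximum. If $i$ never settles, let $r_i=j$, and let $v_i$ maximize $\langle\cdot,z_i\rangle$ over an $\alpha$-net approximation of $V$ itself. Break all ties by fixed rules.

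*Proof of (a).* Only the inequality in the settled case needs an argument. Let $m$ be the maximum of $\varphi_x$ on the grid. The interval $\{\varphi_x\ge m-5\alpha\}$ contains three grid points. If $\varphi_x(s)>m$, this interval also contains $s$, and hence contains the two nearest grid points on one side of $s$. Their values lie in $[m-5\alpha,m]$, so concavity gives $\varphi_x(s)\le m+5\alpha$. Therefore $\langle v_i,z_i\rangle\ge m-\alpha\ge f(z_i)-6\alpha$.

*Proof of (b).* This is trivial if $r_i=0$. Otherwise $i$ does not settle at $r=r_i-1$. If the projection of $K_i(\alpha)$ on coordinate $x$ had length at least $3\cdot2^{-r}$, it would contain three grid points. Each would have $\psi_x\ge f(z_i)-2\alpha$, while $\psi_x\le f(z_i)+\alpha$ everywhere. Then $i$ would settle at $r$, a contradiction.

*Proof of (c).* For $r<j$ the list is determined by at most $n(2^{r+1}+1)$ approximate slices. Each has at most $\exp(C\alpha^{-(n-2)/2})$ possible values. For $r\ge j$ we need the slices for rank $j-1$ and the approximation of $V$. The latter has at most $\exp(C\alpha^{-(n-1)/2})=\exp(C2^j\alpha^{-(n-2)/2})$ values.

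**Part 2: Increments between levels.** Use superscripts for levels. For $j\ge1$ let

$$w_i=v_i^{(j)}-v_i^{(j-1)},\qquad q_i=\max\{r_i^{(j)},r_i^{(j-1)}\}\le j.$$

By (a), both vectors in this difference are within $4\alpha_j$ of $K_i(28\alpha_j)$. Shrinking that cap by a factor of 28 toward a maximizer places it inside $K_i(\alpha_j)$. Since $K_i(\alpha_j)\subseteq K_i(\alpha_{j-1})$, property (b) at both levels gives $\operatorname{diam}K_i(\alpha_j)\le6\cdot2^{-q_i}$. Hence

$$\|w_i\|_\infty\le168\cdot2^{-q_i}+8\alpha_j\le200\cdot2^{-q_i}.$$

Let $\mathcal W_{j,r}$ be the set of sequences $(w_i\mathbf 1[q_i=r])_{i\le k}$ that occur as $V$ varies. By (c),

$$\log|\mathcal W_{j,r}|\le C2^r\alpha_j^{-(n-2)/2}.$$

**Part 3: Betting on the increments.** Let $J\ge0$ be the largest integer with $J2^{Jn}\le k/64$. For $1\le j\le J$ and $0\le r\le j$ put

$$\kappa_j=(j2^{jn}/k)^{1/2},\qquad\lambda_{j,r}=\kappa_j2^r/400.$$

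Then $\sum_j\kappa_j\le1/4$. Define

$$Z_{j,r}(p)=\frac1{|\mathcal W_{j,r}|}\sum_{u\in\mathcal W_{j,r}}\prod_{i=1}^k\big(1+\lambda_{j,r}\langle u_i,z_i-p_i\rangle\big),\qquad Y_j(p)=\sum_{r=0}^j\frac{\log|\mathcal W_{j,r}|+Z_{j,r}(p)}{\lambda_{j,r}}.$$

These functions are multi-affine and do not depend on $V$. Each factor in the product lies in $[1-\kappa_j,1+\kappa_j]$, so both functions are positive. Since $Z_{j,r}(z)=1$,

$$Y_j(z)\le Cj\,\alpha_j^{-(n-2)/2}/\kappa_j=Ck\kappa_j\alpha_j.\tag{2}$$

Now fix $V$ and $p$, and put $\xi_i=\langle w_i,z_i-p_i\rangle$. Keep only the term of $Z_{j,r}$ that corresponds to $V$. We have $\log(1+y)\ge y-\kappa_j|y|$ for $|y|\le\kappa_j$, and $\log Z\le Z$. Taking logarithms, dividing by $\lambda_{j,r}$ and summing over $r$ gives

$$\sum_i\xi_i\le Y_j(p)+\kappa_j\sum_i|\xi_i|.\tag{3}$$

**Part 4: Absorbing the last term.** Let $G=\sum_i(f(z_i)-f(p_i))$. Our $T_z$ will be nonnegative, so we may assume $G\ge0$. Put

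$$X_j=\sum_i\langle v_i^{(j)},z_i-p_i\rangle,\qquad b_i^{(j)}=\langle v_i^{(j)},z_i-p_i\rangle-f(z_i)+f(p_i).$$

By (a), $b_i^{(j)}\ge-7\alpha_j$. Also $\sum_ib_i^{(j)}=X_j-G$. It follows that

$$G\le X_J+7k\alpha_J,\qquad \sum_i|b_i^{(j)}|\le X_j+14k\alpha_j.$$

Since $\xi_i=b_i^{(j)}-b_i^{(j-1)}$, inequality (3) yields

$$X_j-X_{j-1}\le Y_j(p)+\kappa_j(X_j+X_{j-1}+70k\alpha_j).$$

Let $X^*=\max_{0\le j\le J}X_j$, which is at least $X_0=0$. Summing up to the maximizing index gives

$$X^*\le\sum_{j=1}^J\big(Y_j(p)+70k\kappa_j\alpha_j\big)+X^*/2.$$

Therefore $G/k$ is at most

$$T_z(p):=7\alpha_J+\frac2k\sum_{j=1}^J\big(Y_j(p)+70k\kappa_j\alpha_j\big).$$

By (2),

$$T_z(z)\le C\alpha_J+Ck^{-1/2}\sum_{j=1}^J\sqrt j\;2^{j(n/2-2)}.$$

The choice of $J$ gives $\alpha_J\le C(\log k/k)^{2/n}$. The sum is bounded for $n=3$ and is at most $J^{3/2}$ for $n=4$. For $n\ge5$ it is dominated by its last term, which contributes at most $C\kappa_J\alpha_J\le C\alpha_J$. In each case $T_z(z)\le C\rho_n(k)$. ∎

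**Proof of Theorem 6.1.** Let

$$F_V(M)=\frac1n\sum_\omega f_V(M(\omega|\cdot)).$$

This is the mean of $f_V$ at the posterior of a uniformly random response. We first recall the randomization criterion [10], in the form

$$\delta(M,N)\le n\sup_{V\in\mathcal V}\big(F_V(N)-F_V(M)\big).\tag{4}$$

To verify it, suppose that $N$ has finite range, and let $\mathcal A$ map into that range. By the minimax theorem,

$$\min_{\mathcal A}\sum_{x,y}|N(y|x)-(\mathcal A\circ M)(y|x)|=\max_{v_y\in[-1,1]^n}\Big[\sum_y\langle v_y,N(y|\cdot)\rangle-\sum_\omega\max_y\langle v_y,M(\omega|\cdot)\rangle\Big].$$

Taking $V=\operatorname{conv}\{v_y\}$ gives (4). For an infinite range, merge a tail of outputs of small probability. This moves $N$ arbitrarily little in $d^*$ and does not increase $F_V(N)$.

For $z\in\mathbb S^k$ define

$$\operatorname{dev}(N,z)=\sup_{V}\Big|F_V(N)-\frac1k\sum_if_V(z_i)\Big|.$$

Give the decision maker the uniform prior, all pairs $(N,z)$ as actions, and the error function

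$$\mathcal E(D,(N,z))=\mathcal L(N)+n\operatorname{dev}(N,z)+n\,T_z(e_{x_1},\dots,e_{x_k}).$$

It is bounded below by $\mathcal L(\mathrm{id})$.

Under $M^k$, the posterior is a product of individual posteriors $p_1,\dots,p_k$, and these are i.i.d. The bounds of Bronshtein and Dudley, with $H(\alpha)=C\alpha^{-(n-1)/2}$ and $\gamma=k^{-\max\{1/2,\,2/n\}}$ for $n\le4$ or $\gamma=k^{-2/n}$ for $n\ge5$, give

$$\mathbb E\operatorname{dev}(M,p)\le C\rho_n(k).$$

Because $T_z$ is multi-affine, the posterior expected error of the action $(N,z)$ is

$$\mathcal L(N)+n\operatorname{dev}(N,z)+nT_z(p).\tag{5}$$

For the action $(M,p)$, this is at most $\mathcal L(M)+n\operatorname{dev}(M,p)+C\rho_n(k)$. For any action, Lemma B.1 and (4) give

$$\delta(M,N)\le n\big[\operatorname{dev}(N,z)+T_z(p)+\operatorname{dev}(M,p)\big].$$

By (1), the quantity (5) is then at least $\mathcal L(M)-n\operatorname{dev}(M,p)$. Taking the infimum over actions and averaging over outputs shows that $|\mathcal B(M)-\mathcal L(M)|\le C\rho_n(k)$ for every $M$. ∎

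## C. PROOF OF THEOREM 6.2

For $\mathcal B\in\mathbb B_k$ let $R(M)=\mathcal B(M)-\mathcal B(\mathrm{id})$. This is the survey measure with the nonnegative error function $\mathcal E(D,a)-\inf_{a'}\mathcal E(D,a')$.

**LEMMA C.1.** *Let $\mathbf M$ be a random sanitizer with finitely many possible values, chosen independently of the data. Suppose a simulator sees $\mathbf M$ and the output of $\mathbf M^k$, and either aborts or returns a tuple. Suppose that for every $D$, on average over $\mathbf M$:*

- *it aborts with probability at most $\eta\le1$;*
- *it returns each tuple with at most $K$ times its probability under $N^k(D)$.*

*If $\mathcal B$ is uniformly within $\epsilon$ of $\delta(\cdot,N)$, then $\mathbb E\,\delta(\mathbf M,N)\le(2K+4)\epsilon+2\eta$.*

PROOF. Apply a nearly optimal decision rule for $N^k$ to the returned tuple, and take a nearly optimal constant action after an abort. Errors are nonnegative, so

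$$\mathbb ER(\mathbf M)\le KR(N)+\eta R(\mathrm{null}).$$

Since $\delta(\mathrm{id},N)=\delta(N,N)=0$, we have $R(N)\le2\epsilon$, $R(\mathrm{null})\le2+2\epsilon$ and $R(\mathbf M)\ge\delta(\mathbf M,N)-2\epsilon$. ∎

**Part 1: The bound $k^{-1/2}$.** Let $\operatorname{err}(M)$ be the least probability of misguessing a uniformly random response. The measure $\mathcal L=(\operatorname{err}-\operatorname{err}(\mathrm{Er}_{1/2}))_+$ is regular and vanishes at $\mathrm{id}$. Suppose that $\mathcal B$ is within $\epsilon$ of it.

Put $t(s)=e^{-s}/(2\cosh s)$ and $R_s=R(\mathrm{Er}_{t(s)})$. A given set of $j$ respondents is the revealed set with probability $e^{s(k-2j)}/(2\cosh s)^k$. So $(\cosh s)^kR_s$ is a nonnegative combination of exponentials in $s$. At $s=k^{-1/2}$, the Cauchy–Schwarz inequality gives

$$R_s^2\le(\cosh2s)^kR_0R_{2s}\le e^2R_0R_{2s}.$$

Now $\mathcal L(\mathrm{Er}_{t(s)})=\frac12(1-\frac1n)\tanh s$. Hence $(s/6-2\epsilon)_+^2\le2e^2\epsilon(s+2\epsilon)$, which forces $\epsilon\ge cs$.

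It remains to prove the bound $k^{-2/n}$ for $n\ge5$. By Part 1 we may assume that $k$ is large.

**Part 2: The sanitizers.** Set

$$\lambda=\frac1{32n^2},\qquad\iota=4\lambda^2,\qquad\alpha=c_0k^{-2/n},\qquad\beta=\alpha/\lambda.$$

Let $\Gamma$ be a maximal grid of spacing $\sqrt{2\alpha}$ in $\{0\}^2\times[\frac14,\frac12]^{n-2}$. Its size $U$ has order $\alpha^{-(n-2)/2}$, and $U\ge(32\alpha)^{-(n-2)/2}$. Choose $c_0=c_0(n)$ small enough that $U/\beta\ge2k$. For large $k$ we have $\beta\le1/2$, and the $2U$ points $\pm\tau$ with $\tau\in\Gamma$ have pairwise squared Euclidean distances at least $2\alpha$.

The sanitizer $N$ draws $\tau\in\Gamma$ uniformly and outputs $(\tau,\sigma)$, where the sign $\sigma=\pm1$ has probability $(1+\sigma\tau_x)/2$.

To define $\mathbf M$, give each $\tau$ an independent mark $\theta_\tau$. The mark is $\star$ with probability $\iota$, and is otherwise a uniform sign. The sanitizer $\mathbf M$ also draws $\tau$ uniformly, and then proceeds as follows.

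- If $\theta_\tau=\pm1$, it acts like $N$, except that on input $x=1$ the sign $\sigma$ has probability $(1+\sigma\alpha\theta_\tau)/2$.
- If $\theta_\tau=\star$, it reveals both $\tau$ and $x$ with probability $\beta$. Otherwise it acts like $N$.

**Part 3: On average over the marks, $\mathbf M^k$ simulates $N^k$.** Group the respondents by $\tau$, and abort if some group has more than $1/\beta$ members. Each group has expected size $k/U\le1/(2\beta)$. By Chernoff's bound, the abort probability is at most $\eta=Ue^{-1/(6\beta)}=o(\alpha)$.

Fix $D$ and a grouping that does not abort, and consider one group $I$. Put $g_i=\sigma_i\mathbf 1[x_i=1]$ and $g_S=\prod_{i\in S}g_i$. Under $N$, the $g_i$ are independent with mean zero. All densities below are relative to the law of the signs under $N$.

If the mark is $\theta=\pm1$, the simulator returns the signs unchanged. Their density is $\prod_{i\in I}(1+\alpha\theta g_i)$.

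If the mark is $\star$, let $S\subseteq I$ be the set of revealed respondents. The simulator keeps the other signs. It knows $x_i$ for $i\in S$, and it draws their signs jointly with density $1-h_Sg_S$. Here $h_S=0$ if $S$ is empty or $|S|$ is odd, and otherwise

$$h_S=\frac{(1-\iota)\alpha^{|S|}}{\iota\,\beta^{|S|}(1-\beta)^{|I|-|S|}}\le\frac{4\lambda^2}{\iota}=1.$$

The inequality uses $|S|\ge2$ and $(1-\beta)^{1/\beta}\ge1/4$. So $1-h_Sg_S$ is a valid density.

Averaged over the mark and over $S$, the density of the returned signs is

$$(1-\iota)\sum_{|S|\text{ even}}\alpha^{|S|}g_S\;+\;\iota\;-\;(1-\iota)\sum_{|S|\text{ even},\,S\ne\emptyset}\alpha^{|S|}g_S\;=\;1.$$

The marks are independent of each other and of the grouping. Therefore the hypotheses of Lemma C.1 hold with $K=1$.

**Part 4: One use of $\mathbf M$ is far from simulating $N$.** Fix the marks. For each output $y=(\tau,\sigma)$ of $N$, let $s_y=\sigma\theta_\tau$, or $s_y=0$ if the mark is $\star$. Define a linear form on $\mathbb R^n$ by

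$$\ell_y(u)=-s_y(u_1-u_2)+\sum_{x\ge3}\big[2\sigma\tau_x(u_x-u_2)-\tau_x^2u_2\big].$$

Its coefficients have absolute value at most $2n$. For $y'=(\tau',\sigma')$ and real $b$,

$$\ell_{y'}(\mathbf 1+\sigma\tau+be_1)=\|\tau\|_2^2-\|\sigma\tau-\sigma'\tau'\|_2^2-s_{y'}b.\tag{6}$$

Let $\Phi(Q)=\sum_y\ell_y(Q(y|\cdot))$. Then

$$\Phi(N)=\frac1U\sum_\tau\|\tau\|_2^2,\qquad|\Phi(Q)-\Phi(N)|\le2n^2d^*(Q,N).$$

In computing $\delta(\mathbf M,N)$ we may assume that $\mathcal A$ maps into the range of $N$. For every such $\mathcal A$,

$$\Phi(\mathcal A\circ\mathbf M)\le\sum_\omega\max_{y'}\ell_{y'}(\mathbf M(\omega|\cdot)).$$

We bound the contribution of each $\tau$ to the right side.

If $\theta_\tau=\pm1$, the output $y=(\tau,\sigma)$ has likelihood vector $(\mathbf 1+\sigma\tau+\alpha s_ye_1)/(2U)$. With $b=\alpha s_y$, expression (6) equals $\|\tau\|_2^2-\alpha$ for $y'=y$. For $y'\ne y$ it is at most $\|\tau\|_2^2-2\alpha+\alpha$. So $\tau$ contributes at most $(\|\tau\|_2^2-\alpha)/U$.

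If $\theta_\tau=\star$, the unrevealed outputs contribute at most $\|\tau\|_2^2/U$. The $n$ revealing outputs contribute at most $2n^2\beta/U$.

Averaging over the marks,

$$2n^2\,\mathbb E\,\delta(\mathbf M,N)\ge(1-\iota)\alpha-2n^2\iota\beta=(1-4\lambda^2-8n^2\lambda)\alpha\ge\alpha/2.$$

By Lemma C.1, any $\mathcal B\in\mathbb B_k$ within $\epsilon$ of the regular measure $\delta(\cdot,N)$ satisfies $6\epsilon\ge\alpha/(4n^2)-o(\alpha)$. Hence $\epsilon\ge ck^{-2/n}$. ∎

## D. PROOF OF THEOREM 7.1

Let $0<b\le1/10$ be an absolute constant, to be fixed below. Let $N$ report the bit $\mathbf 1[x=1]$ correctly with probability $(1+b)/2$, and let $M=\mathrm{Er}_{b/2}$. The output laws on inputs 1 and 2 have total variation distance $b$ under $N$ and $b/2$ under $M$, so $\delta(M,N)>0$. We take $\mathcal L=\delta(\cdot,N)$ and the three sanitizers $M$, $N$ and $\mathrm{id}$.

Let $\mathcal B$ be anonymous of size $k$. By symmetry, a nearly optimal rule under $N^k$ can be chosen to depend only on the number $S$ of reported ones. From the output of $M^k$ we will produce $S'$ with

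$$P(S'=s\mid D)\le K\,P(S=s\mid D)\quad\text{for all }s,D,\tag{7}$$

where $K$ does not depend on $k$. As in Lemma C.1, this gives $R(M)\le KR(N)$. If $\mathcal B$ is within $\epsilon$ of $\mathcal L$ at the three sanitizers, then $\delta(M,N)\le(2K+2)\epsilon$, which proves the theorem.

For $k<100$, every value of $S$ has probability at least $0.45^{100}$, so a constant $S'$ satisfies (7). Now let $k\ge100$. Let $\pi$ be the fraction of responses in $D$ equal to 1, and let $\mu=\mathbb ES=k/2+bk(\pi-1/2)$.

**Part 1: A lower bound for $S$.** Let $s$ be an integer with $|s-\mu|\le k/5$. The reported bits are independent, with means in $[0.45,0.55]$. Tilt their law by $e^{hS}$ so that $S$ has mean $s$. The tilted means stay in a fixed compact subinterval of $(0,1)$, so $|h|\le C_1|s-\mu|/k$ for an absolute constant $C_1$.

A sum of independent bits with an integer mean has a mode at that mean [5]. By Chebyshev's inequality, the tilted probability of $S=s$ is therefore at least $1/(4\sqrt k)$. Undoing the tilt and using $\mathbb Ee^{hS}\ge e^{h\mu}$ gives

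$$P(S=s)\ge\frac1{4\sqrt k}\exp\big(-C_1(s-\mu)^2/k\big).$$

**Part 2: An upper bound for $S'$.** Let $Y$ be the number of revealed responses equal to 1, and put $\hat\pi=\min\{1,2Y/(bk)\}$. Bernstein's inequality gives $P(|\hat\pi-\pi|\ge u)\le2e^{-bku^2/6}$ for all $u\ge0$.

Let $S'$ be $\lfloor k/2+bk(\hat\pi-1/2)\rfloor$ plus an independent uniform element of $\{0,\dots,\lfloor\sqrt k\rfloor\}$. Then $|S'-\mu|\le bk|\hat\pi-\pi|+\sqrt k\le k/5$, and

$$P(S'=s)\le\frac2{\sqrt k}\exp\Big(-\frac{(|s-\mu|-\sqrt k)_+^2}{6bk}\Big).$$

Finally, $(s-\mu)^2\le2(|s-\mu|-\sqrt k)_+^2+2k$. Choosing $b\le1/(12C_1)$ gives (7) for $k\ge100$, with $K=8e^{2C_1}$. ∎
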